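\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\taumix}{\tau_{\mathrm{mix}}}
\newcommand{\infnorm}[1]{\left\|#1\right\|_\infty}
\DeclareMathOperator{\polylog}{polylog}

\title{Polylogarithmically many Bellman backups for solving\\ large-scale stochastic games with bounded concentrability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many evaluations of a Bellman operator are needed to find its fixed point in discounted Markov decision processes, robust MDPs and zero-sum stochastic games with $n$ states and effective horizon $H$. We make a concentrability assumption: for some distribution $p$, no strategy can expect to spend more than a fraction $\alpha$ of its next $\tau$ steps in a set of $p$-mass below $1/k$. This puts no limit on the mixing time. For every fixed $\alpha<1/2$, we give a deterministic algorithm that reaches accuracy $\eps$ after $O(k\tau\log^2(nH/\eps))$ evaluations, without features and without knowing $p$. Its work between evaluations is exponential in $k$. For fixed $k$ and known $p$, a randomized version needs only $\tau n^{1+o(1)}\polylog(H/\eps)$ additional operations. We also prove two lower bounds for games. At $\alpha=1/4$, every algorithm needs $\Omega(\min\{H,k\tau/\log(k\tau)\})$ evaluations. For every $\alpha>1/2$, deterministic algorithms need $\Omega(H)$ evaluations even when $k$ and $\tau$ are constant.
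\end{abstract}

\section{Introduction}
Value iteration is the most general tool of dynamic programming. It applies to Markov decision processes (MDPs, \citealp{Put94}), zero-sum stochastic games \citep{Sha53} and robust MDPs \citep{Iye05}, and it only needs a routine that evaluates the Bellman operator. Its weakness is that the number of evaluations, or \emph{backups}, grows linearly with the effective horizon $H=1/(1-\gamma)$. For MDPs, linear programming offers a way around this, at a price that is polynomial in the number $n$ of states. The Bellman operator of a game is neither convex nor concave, so the same linear program is not available there.

Our starting point is the work of \citet{BN19}, who sought iteration counts that depend on an intrinsic dimension of the problem in place of $n$. They analyzed a saddle-point formulation of average-reward MDPs with $N$ value features. When the features satisfy exact realizability and coherence conditions, their method needs a number of iterations polynomial in $N$, the mixing time and $1/\eps$. They asked what can be achieved when such conditions hold only approximately. We pursue the question behind theirs: which notion of dimension controls the number of iterations, and does it have to be supplied in the form of features?

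We show that a \emph{concentrability coefficient} plays this role. Suppose that, for some distribution $p$, no strategy can expect to spend more than a fraction $\alpha$ of its next $\tau$ steps in a set of $p$-mass below $1/k$. This condition concerns short runs only, and is compatible with arbitrarily slow mixing. We prove the following.
\begin{itemize}
\item For fixed $\alpha<1/2$, the fixed point can be found to accuracy $\eps$ with $O(k\tau\log^2(nH/\eps))$ backups, without convexity and without knowing $p$ (Theorem~\ref{thm:main}). The computation between backups is exponential in $k$.
\item If moreover $k$ is fixed and $p$ is known, the remaining computation takes almost linear time in $n$ (Theorem~\ref{thm:time}). In particular, turn-based games with bounded transition densities can be solved in almost linear time, with polylogarithmic dependence on $H/\eps$.
\item For games with $H\ge k\tau$, the factor $k\tau$ is optimal up to a logarithm (Theorem~\ref{thm:lower}).
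\item The constant $1/2$ is a true threshold. For every $\alpha>1/2$ there are games with constant $k$ and $\tau$ on which deterministic algorithms need $\Omega(H)$ backups (Theorem~\ref{thm:threshold}).
\end{itemize}
One sufficient condition for our assumption is that all short-run occupancy measures lie within a fixed $\ell_1$-distance $\delta<1/2$ of the span of $N$ features. The features need not be known, and the error $\delta$ affects only the number of backups, not the accuracy of the solution.

Concentrability coefficients are a standard device for bounding the propagation of approximation errors, both in MDPs \citep{Mun07} and in games \citep{PSPP15}. \citet{Rus97} used smooth, bounded transition densities to subsample the state space, and \citet{Wan17} and \citet{CLW18} assumed nearly uniform stationary distributions to analyze saddle-point methods. The resulting bounds are polynomial in the horizon or the mixing time. So are the bounds for variance-reduced value iteration \citep{JKSW24} and for strategy iteration \citep{HMZ13}. Interior-point methods remove this dependence for MDPs \citep{BLL21}, but they rely on the linear program.

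Another line of work accelerates value iteration by treating slow components separately, starting with adaptive aggregation \citep{BC89}. \citet{LRRF25} deflate several eigenvalues for policy evaluation, and one eigenvalue for control. \citet{AGQS19} treat games in which a renewal state is reached quickly, and \citet{ZC26} obtain linear convergence at a rate set by the uniform mixing time of an MDP. In our setting there can be several slow components, and their location can depend on the strategies.

Closest to our technique is the work of \citet{CLY24}. They showed that the fixed point of any sup-norm contraction can be found with a number of evaluations polynomial in $n$ and logarithmic in $1/\eps$; see also \citet{HLSW25}. Our bound replaces their dimension $n$ by $k\tau$. We use their idea of querying a balanced point, in the weighted-median form familiar from noisy search in graphs \citep{EKS16}, together with weighted majority \citep{LW94} and the anchored iteration of \citet{Hal67}. We add two ingredients. The first is a procedure that repairs a value function that is badly wrong on an unknown small set of states. The second is a search over $O(k)$-tuples of states, which the repair procedure makes possible.

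Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:conc} introduces our assumption and proves that its threshold cannot be raised. Section~\ref{sec:alg} states the algorithm and its guarantees, Section~\ref{sec:analysis} proves the main theorem, and Section~\ref{sec:disc} discusses limitations. The remaining proofs are in Appendix~\ref{app:proofs}.

\paragraph{Notation.} Inequalities, absolute values, minima and maxima of vectors are understood coordinatewise. We write $\one_A$ for the indicator of a set $A$, $p(A)=\sum_{x\in A}p(x)$, and $a_+=\max\{a,0\}$.

\section{Preliminaries}\label{sec:prelim}
Let $\X$ be a set of $n$ states. A \emph{controlled kernel} $P$ assigns to each state $x$ a nonempty set of controls $b$, and to each control a nonnegative vector $P(\cdot|x,b)$ of total mass at most one. Missing mass is the probability of termination. A \emph{strategy} chooses controls as a function of the history, possibly at random, and generates a trajectory $x_0,x_1,\dots$. For $e\in\real_+^\X$, let
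\[
(\M e)(x)=\sup_b\sum_{x'}P(x'|x,b)\,e(x').
\]
This operator is monotone and positively homogeneous, and $\M(\Lambda+e)\le\Lambda+\M e$ for every constant $\Lambda\ge0$.

Fix $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$. We call $T:\real^\X\to\real^\X$ a \emph{Bellman operator} with kernel $P$ if it has a fixed point $v^*\in[0,H]^\X$ and
\begin{equation}\label{eq:major}
|Tv-v^*|\le\gamma\,\M|v-v^*|\qquad\text{for all }v\in\real^\X.
\end{equation}
The main example is the operator of a finite zero-sum stochastic game with rewards in $[0,1]$. Here $(Tv)(x)$ is the value of the matrix game with entries
\[
r(x,a,a')+\gamma\sum_{x'}P(x'|x,a,a')\,v(x').
\]
The value of a matrix game changes by at most the largest change in an entry, so \eqref{eq:major} holds with the pairs $b=(a,a')$ as controls. This covers MDPs, turn-based games, and games in which the players make several alternating choices within one step. The same argument covers rectangular robust MDPs, where the control includes nature's choice of transition probabilities.

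An algorithm accesses $T$ through \emph{backups}: it submits any $v\in\real^\X$ and receives $Tv$. Its goal is an \emph{$\eps$-solution}, meaning a vector $v$ with $\infnorm{v-v^*}\le\eps$. We always take $\eps\le1/2$. By \eqref{eq:major}, $\infnorm{Tv-v^*}\le\gamma\infnorm{v-v^*}$, and hence
\begin{equation}\label{eq:resid}
\tfrac12\infnorm{Tv-v}\le\infnorm{v-v^*}\le H\infnorm{Tv-v}.
\end{equation}
Running times count arithmetic operations.

\section{The concentrability assumption}\label{sec:conc}
A \emph{$\tau$-step occupancy measure} is a vector of the form $\omega(x)=\frac1\tau\sum_{i=1}^{\tau}\mathbb{P}[x_i=x]$, for some initial state $x_0$ and some strategy. Our assumption has two integer parameters $k,\tau\ge1$ and a parameter $\alpha\in(0,1)$.

\begin{assumption}[Concentrability]\label{ass:conc}
There is a distribution $p$ on $\X$ such that $\omega(A)\le\alpha$ for every $\tau$-step occupancy measure $\omega$ and every set $A\subseteq\X$ with $p(A)<1/k$.
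\end{assumption}

The assumption involves neither the rewards nor the discount factor. It always holds with $k=n$, $\tau=1$ and uniform $p$, since $A$ must then be empty. The next proposition, proved in Appendix~\ref{app:examples}, lists cases where $k$ is much smaller.

\begin{prop}\label{prop:examples}
Assumption~\ref{ass:conc} holds in each of the following cases.
\begin{enumerate}
\item[(a)] \emph{Bounded densities.} If $\sum_{x'}\sup_{x,b}P(x'|x,b)\le C$ for some $C\ge1$, it holds with $k=\lceil4C\rceil$, $\tau=1$ and $\alpha=1/4$.
\item[(b)] \emph{Approximate features.} If all $\tau$-step occupancy measures are within $\ell_1$-distance $\delta<1/2$ of a common $N$-dimensional subspace, it holds with $k=\lceil6N/(1-2\delta)\rceil$ and $\alpha=(1+2\delta)/4$.
\item[(c)] \emph{Weakly coupled blocks.} Let $\X$ be partitioned into $B$ blocks carrying distributions $p_1,\dots,p_B$. Suppose that each step leaves the current block with probability at most $1/(8\tau)$, and that every $\tau$-step occupancy measure started in block $i$ is at most $Cp_i$ on that block. Then it holds with $k=\lceil8BC\rceil$ and $\alpha=1/4$.
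\end{enumerate}
\end{prop}

Case (a) is already rich. Let each action be labeled by a partition of $\X$ into two equal halves. The action moves to a uniformly random state of the current half, except that it switches halves with a tiny probability. Then $C\le2$, however many partitions are used. The mixing time can be arbitrarily large, and every action has its own slowly decaying direction, the indicator of one of its halves. Together these directions can span all of $\real^\X$.

Our positive results require $\alpha<1/2$. The following theorem shows that this restriction is needed. Above $1/2$, no deterministic algorithm improves on the $O(H\log(H/\eps))$ backups of value iteration by more than the logarithmic factor.

\begin{theorem}\label{thm:threshold}
Let $\alpha>1/2$, $H\ge4$ and $\eps<1/8$. There is a family of stochastic games on a common set of at most $H^2$ states, satisfying Assumption~\ref{ass:conc} with $k=\lceil4/(2\alpha-1)\rceil$, $\tau=1$ and uniform $p$, on which every deterministic algorithm needs at least $\lfloor H/4\rfloor$ backups in the worst case to find an $\eps$-solution.
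\end{theorem}

\begin{proof}
\emph{The games.} Let $m=\lfloor H/4\rfloor$ and $\eta=1/(4m)$. Split $\X$ into two sets $\X_1,\X_2$ of $8m^2$ states each. A game is specified by distinct \emph{hidden} states $y_1,\dots,y_m\in\X_1$ and $y_1',\dots,y_m'\in\X_2$. Let $\mathrm{lo}(v)$ be the mean of the $4m^2$ smallest values of $v$ on $\X_1$, and let $\mathrm{hi}(v)$ be the mean of the $4m^2$ largest values of $v$ on $\X_2$. Define
\[
\phi_1(v)=\eta+\tfrac12\mathrm{lo}(v)+\tfrac12\min_i\bigl(v(y_i')+i\eta\bigr),\qquad
\phi_2(v)=\tfrac12\mathrm{hi}(v)+\tfrac12\max_i\bigl(v(y_i)-i\eta\bigr).
\]
With $\phi_1,\phi_2$ evaluated at $\gamma v$, set
\[
(Tv)(x)=\frac12+\begin{cases}
\min\{\phi_1,\ \phi_2+i\eta\}&\text{if }x=y_i,\\
\max\{\phi_2,\ \phi_1-i\eta\}&\text{if }x=y_i',\\
\phi_1&\text{for all other }x\in\X_1,\\
\phi_2&\text{for all other }x\in\X_2.
\end{cases}
\]
The functions $\mathrm{lo}$ and $\mathrm{hi}$ are a minimum and a maximum of averages over sets of size $n/4$. Thus $T$ is the operator of a game, and its rewards lie in $[0,1]$. Each transition puts half of its mass on one state and spreads the other half uniformly over $n/4$ states. A set of fewer than $n/k$ states is therefore entered with probability at most $1/2+2/k\le\alpha$.

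\emph{The fixed point reveals the hidden states.} Let $\phi_j^*=\phi_j(\gamma v^*)$, $D=\phi_1^*-\phi_2^*$ and $\bar v=v^*-\frac12$. The equation $v^*=Tv^*$ gives
\[
\gamma\bar v(y_i')+i\eta\ge\gamma\phi_1^*,\qquad\gamma\bar v(y_i)-i\eta\le\gamma\phi_2^*.
\]
On $\X_j$, the vector $\bar v$ equals $\phi_j^*$ except at $m$ states, where it differs from $\phi_j^*$ by at most $D_+$. Hence $\mathrm{lo}(\bar v)\ge\phi_1^*-D_+/(4m)$ and $\mathrm{hi}(\bar v)\le\phi_2^*+D_+/(4m)$. Adding a constant to the argument does not change $\phi_1-\phi_2$, so
\[
D=\phi_1(\gamma\bar v)-\phi_2(\gamma\bar v)\ge\eta+\gamma D-\frac{D_+}{4m}.
\]
This forces $D>0$. Since $1-\gamma\le1/(4m)$, it then gives $D\ge2m\eta=1/2$. Consequently, $v^*$ is smaller at each $y_i$ than at the non-hidden states of $\X_1$, by at least $D-m\eta\ge1/4$.

\emph{The adversary.} We use a resisting oracle in the sense of \citet{NY83}. Let $u$ be $\gamma$ times the $j$-th query. Among the states not chosen so far, choose $y_j$ to maximize $u$ on $\X_1$ and $y_j'$ to minimize $u$ on $\X_2$. However the later hidden states are chosen, the indices $i>j$ attain neither the minimum in $\phi_1(u)$ nor the maximum in $\phi_2(u)$. Both numbers are thus determined. At least half of each set was still available, so $u(y_j)\ge\mathrm{lo}(u)$ and $u(y_j')\le\mathrm{hi}(u)$. Therefore
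\[
\phi_1(u)-\phi_2(u)\le\eta+\tfrac12\bigl(\mathrm{lo}(u)-u(y_j)+j\eta\bigr)+\tfrac12\bigl(u(y_j')-\mathrm{hi}(u)+j\eta\bigr)\le(j+1)\eta.
\]
It follows that hidden states with $i>j$ receive the same answer as non-hidden ones. The whole answer is independent of the later choices.

After fewer than $m$ queries, take two unchosen states $x,x'\in\X_1$. The answers are consistent with a game in which $x$ is hidden and $x'$ is not, and with a game in which the roles are reversed. The difference $v^*(x)-v^*(x')$ is at most $-1/4$ in the first game and at least $1/4$ in the second. No vector is an $\eps$-solution of both.
\end{proof}

In these games, a set that retains the process for one step with probability above $3/4$ has more than $n/8$ states, so there are at most seven disjoint such sets. Having few metastable sets is thus not enough to make a game easy for algorithms based on backups.

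\section{Algorithm and main results}\label{sec:alg}
From now on, $\alpha<1/2$. The algorithm takes $k,\tau,\alpha,\gamma,\eps$ as inputs and sets
\[
\zeta=\frac{\eps}{8H^2},\qquad J=\left\lceil\frac{\ln(H/\zeta)}{1-2\alpha}\right\rceil,\qquad K=3k,\qquad\G=\zeta\mathbb{Z}\cap[0,H].
\]
It consists of a repair procedure and an outer search.

\paragraph{The repair procedure.} The input is a vector $q\in[0,H]^\X$. Let $q_0=q$ and $\theta_j=(2\alpha)^jH$. For $j=0,\dots,J$, run value iteration anchored at $q_j$,
\begin{equation}\label{eq:anchor}
u_1=q_j,\qquad u_{i+1}=\frac{i\,Tu_i+q_j}{i+1}\quad(1\le i<\tau),\qquad z_j=Tu_\tau,
\end{equation}
and then clip the \emph{original} input to a band around the result:
\begin{equation}\label{eq:clip}
q_{j+1}=\min\bigl\{\max\{q,\ z_j-\alpha\theta_j\},\ z_j+\alpha\theta_j\bigr\}.
\end{equation}
The output is $\mathrm{Repair}(q)=z_J$. Computing it takes $\tau(J+1)$ backups.

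\paragraph{The search.} A \emph{sketch} is a pair $(S,c)$, where $S=(S_1,\dots,S_K)\in\X^K$ is a tuple of states and $c\in\G^K$ is a guess for the values of $v^*$ at these states. Its distance from a vector $q$ is
\[
d(q;S,c)=\max_{1\le j\le K}|c_j-q(S_j)|.
\]
Given $q$ and a sign vector $s\in\{-1,1\}^\X$, we call the sketch \emph{refuted} if some index $j$ attaining this maximum satisfies $s(S_j)\,(c_j-q(S_j))\le0$. The algorithm keeps a weight $\lambda(S,c)$ for every sketch. The initial weight is $1$ if $p$ is unknown, and $\prod_jp(S_j)$ if $p$ is known. Each round has three steps.
\begin{enumerate}
\item Find a \emph{weighted median}, that is, a minimizer $q$ of $\sum_{S,c}\lambda(S,c)\,d(q;S,c)$ over $\real^\X$. Clip it to $[0,\max\G]^\X$, which does not increase the objective.
\item Compute $z=\mathrm{Repair}(q)$. If $\infnorm{Tz-z}\le\eps/H$, output $z$ and stop.
\item Let $s(x)=1$ if $z(x)\ge q(x)$, and $s(x)=-1$ otherwise. Halve the weight of every refuted sketch.
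\end{enumerate}
By \eqref{eq:resid}, any output is an $\eps$-solution, whether or not Assumption~\ref{ass:conc} holds. Our main result bounds the number of backups until the algorithm stops.

\begin{theorem}\label{thm:main}
Let $T$ be a Bellman operator whose kernel satisfies Assumption~\ref{ass:conc} with $\alpha<1/2$. Without knowing $p$, the algorithm finds an $\eps$-solution after
\[
O\left(\frac{k\tau}{1-2\alpha}\,\log\frac H\eps\,\log\frac{nH}\eps\right)
\]
backups. If $p$ is known, the same bound holds with $n$ replaced by $1$.
\end{theorem}

Proposition~\ref{prop:examples}(b) immediately gives a guarantee for approximate features.

\begin{corollary}\label{cor:features}
Suppose that all $\tau$-step occupancy measures are within $\ell_1$-distance $\delta<1/2$ of an unknown $N$-dimensional subspace. Then an $\eps$-solution can be found with $O\bigl(N\tau(1-2\delta)^{-2}\log^2(nH/\eps)\bigr)$ backups.
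\end{corollary}

Since the horizon enters only through logarithms, the average-reward criterion is covered as well. The usual reduction to discounting is spelled out in Appendix~\ref{app:average}.

\begin{corollary}\label{cor:average}
Consider an average-reward MDP with rewards in $[0,1]$ that satisfies Assumption~\ref{ass:conc} with a fixed $\alpha<1/2$. Suppose that some optimal policy has constant gain and a bias function of span at most a known number $\taumix\ge1$. Then $O(k\tau\log^2(n\taumix/\eps))$ discounted backups suffice to find a vector whose greedy policy is $3\eps$-optimal in average reward.
\end{corollary}

For comparison, the feature-free guarantee of \citet{BN19} is $\widetilde O(\taumix^2n/\eps)$ iterations, each about as expensive as a backup. It assumes uniform mixing and does not assume concentrability.

A direct implementation of the search stores $(nH/\eps)^{O(k)}$ weights and solves a linear program of that size in each round. When $p$ is known, the weights can be sampled implicitly and the median can be computed by a minimum-cost flow. This gives the next theorem, proved in Appendix~\ref{app:time}.

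\begin{theorem}\label{thm:time}
Fix $k$ and $\alpha<1/2$, and suppose that Assumption~\ref{ass:conc} holds with a known $p$. There is a randomized algorithm that always outputs an $\eps$-solution. In expectation, it uses $O(\tau\log^2(H/\eps))$ backups and $\tau\,n^{1+o(1)}\polylog(H/\eps)$ further operations. The hidden constants and the degree of the polylogarithm depend on $k$ and $\alpha$.
\end{theorem}

In case (a) of Proposition~\ref{prop:examples}, one can take $p(x')$ proportional to $\max_{x,b}P(x'|x,b)$, which is computed in one pass over the transition table. A backup in a turn-based game also takes one pass, so we obtain the following.

\begin{corollary}\label{cor:turn}
Consider an explicitly given turn-based stochastic game whose transition table has $m$ nonzero entries, at least one per state-action pair. If $\sum_{x'}\max_{x,a}P(x'|x,a)$ is at most a fixed constant, then an $\eps$-solution can be found in expected time $(m+n^{1+o(1)})\polylog(H/\eps)$.
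\end{corollary}

Finally, the product $k\tau$ cannot be improved, even by randomized algorithms. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\eps<1/4$, and let $L\ge2$ be an integer with $L\le H/2$ and $8L(\lceil2\log_2L\rceil+2)\le k\tau$. There is a family of stochastic games on a common state space, satisfying Assumption~\ref{ass:conc} with parameters $k,\tau$, $\alpha=1/4$ and uniform $p$, with the following property. Every algorithm that finds an $\eps$-solution of each game with probability at least $1/2$ makes at least $L-1$ backups in the worst case.
\end{theorem}

Together with Theorem~\ref{thm:main} and value iteration, this shows that the worst-case number of backups for games at $\alpha=1/4$ is $\min\{H,k\tau\}$, up to logarithmic factors.

\section{Analysis}\label{sec:analysis}
A single backup at $q$ tells us the direction of $v^*$ at a state where $|q-v^*|$ is largest. This is enough for a binary search in $n$ dimensions, but it is only one bit of information. To remove the dependence on $n$, we need the correct direction on a whole set of states of $p$-mass $1/k$. The difficulty is that the contraction provides a relative margin of only $1/H$, which is easily overwhelmed by a few states with larger errors. The repair procedure removes the influence of these states, without identifying them and without losing the margin.

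\begin{lemma}\label{lem:repair}
Suppose that Assumption~\ref{ass:conc} holds with $\alpha<1/2$. Let $q\in[0,H]^\X$ and $\Lambda\ge0$, and suppose that $A=\{x:|q(x)-v^*(x)|>\Lambda\}$ satisfies $p(A)<1/k$. Then
\[
\infnorm{\mathrm{Repair}(q)-v^*}\le\gamma\Lambda+\zeta.
\]
\end{lemma}

\begin{proof}
Define $V_0=0$ and $V_i=\M(\one_A+V_{i-1})$. By dynamic programming, $V_i(x)$ is the supremum over strategies of the expected number of visits to $A$ at times $1,\dots,i$, starting from $x$. Assumption~\ref{ass:conc} gives $V_\tau\le\alpha\tau$. We prove by induction on $j$ that
\begin{equation}\label{eq:inv}
|q_j-v^*|\le\Lambda+\theta_j\one_A.
\end{equation}
This holds for $j=0$, since $\theta_0=H$.

Assume \eqref{eq:inv}, and let $e_i=(|u_i-v^*|-\Lambda)_+$ for the iterates in \eqref{eq:anchor}. By \eqref{eq:major},
\begin{equation}\label{eq:step}
|Tu_i-v^*|\le\gamma(\Lambda+\M e_i).
\end{equation}
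Substituting this into \eqref{eq:anchor} gives $(i+1)e_{i+1}\le\M(ie_i)+\theta_j\one_A$. Since $e_1\le\theta_j\one_A$, induction on $i$ yields
\[
ie_i\le\theta_j(\one_A+V_{i-1}),\qquad\M(ie_i)\le\theta_jV_i.
\]
In particular, $\M e_\tau\le\alpha\theta_j$, so \eqref{eq:step} gives
\begin{equation}\label{eq:zj}
|z_j-v^*|\le\gamma(\Lambda+\alpha\theta_j)
\end{equation}
at every state.

Now consider \eqref{eq:clip}. At every state, $q_{j+1}$ is within $\alpha\theta_j$ of $z_j$, and hence within $\Lambda+2\alpha\theta_j=\Lambda+\theta_{j+1}$ of $v^*$. Moreover,
\[
\min\{q,\ z_j+\alpha\theta_j\}\le q_{j+1}\le\max\{q,\ z_j-\alpha\theta_j\}.
\]
By \eqref{eq:zj}, we have $z_j-\alpha\theta_j\le v^*+\Lambda$ and $z_j+\alpha\theta_j\ge v^*-\Lambda$. Outside $A$ we also have $|q-v^*|\le\Lambda$, so $|q_{j+1}-v^*|\le\Lambda$ there. This proves \eqref{eq:inv} for $j+1$.

The lemma follows from \eqref{eq:zj} at $j=J$, because $\theta_J\le He^{-(1-2\alpha)J}\le\zeta$.
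\end{proof}

The next lemma shows that any answer refutes much of the weight. It is the analogue for sketches of the balanced-point lemma of \citet{CLY24}.

\begin{lemma}\label{lem:median}
If $q$ is a weighted median, then for every $s\in\{-1,1\}^\X$ the refuted sketches carry at least half of the total weight.
\end{lemma}

\begin{proof}
Replace $q$ by $q+ts$, where $t>0$ is sufficiently small. The distance to each unrefuted sketch decreases by $t$, since all indices attaining the maximum move toward $c$. The distance to each refuted sketch increases by at most $t$. The weighted sum cannot decrease, which proves the claim.
\end{proof}

In contrast, sketches that describe $v^*$ correctly are rarely refuted. For a tuple $S$, let $c^S\in\G^K$ consist of the values $v^*(S_j)$ rounded down to the grid.

\begin{lemma}\label{lem:truth}
Suppose that Assumption~\ref{ass:conc} holds with $\alpha<1/2$. In every round in which the algorithm does not stop, there is a set $U$ with $p(U)\ge1/k$ such that $(S,c^S)$ is not refuted whenever $S$ contains a state of $U$.
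\end{lemma}

\begin{proof}
Let $\Lambda$ be the largest number for which $U=\{x:|q(x)-v^*(x)|\ge\Lambda\}$ has $p(U)\ge1/k$. By maximality, the set where the error exceeds $\Lambda$ has mass below $1/k$. Lemma~\ref{lem:repair} therefore gives $\infnorm{z-v^*}\le\gamma\Lambda+\zeta$.

If $\Lambda\le3\zeta H$, then \eqref{eq:resid} gives $\infnorm{Tz-z}\le8\zeta H=\eps/H$, and the algorithm stops. We may thus assume $(1-\gamma)\Lambda>3\zeta$. Let $S$ contain a state of $U$, and let $j$ attain the maximum in $d(q;S,c^S)$. Then
\[
|c^S_j-z(S_j)|\le\gamma\Lambda+2\zeta<\Lambda-\zeta\le|c^S_j-q(S_j)|.
\]
So $z(S_j)$ is strictly closer to $c_j^S$ than $q(S_j)$ is. Hence $z(S_j)-q(S_j)$ and $c_j^S-q(S_j)$ are nonzero and have the same sign.
\end{proof}

We combine these facts by the weighted-majority argument. The statement leaves some slack, which the proof of Theorem~\ref{thm:time} will use.

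\begin{lemma}\label{lem:rounds}
Suppose that Assumption~\ref{ass:conc} holds with $\alpha<1/2$. Let $\nu$ be a distribution on $\X^K$ such that, for every $U$ with $p(U)\ge1/k$, a tuple drawn from $\nu$ misses $U$ with probability at most $1/8$. Suppose that the initial weights satisfy $\lambda(S,c)\ge\nu(S)$ and sum to $Z$. Suppose also that Step~1 is replaced by any choice of $q\in[0,H]^\X$ for which every sign vector refutes at least $2/5$ of the weight. Then the algorithm stops within $\lceil6\log_2Z\rceil$ rounds.
\end{lemma}

\begin{proof}
Suppose that it completes $R$ rounds without stopping. Each round multiplies the total weight by at most $4/5$. Let $f(S)$ be the number of rounds in which $(S,c^S)$ is refuted. Lemma~\ref{lem:truth} does not use the fact that $q$ is a median, so it gives $\sum_S\nu(S)f(S)\le R/8$. By Jensen's inequality,
\[
Z\,(4/5)^R\ge\sum_S\nu(S)\,2^{-f(S)}\ge2^{-R/8}.
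\]
Since $\log_2(5/4)-1/8>1/6$, we conclude that $R<6\log_2Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\nu$ be the law of $K$ independent draws from $p$. Such a tuple misses a set of mass at least $1/k$ with probability at most $(1-1/k)^{3k}\le e^{-3}<1/16$. By Lemma~\ref{lem:median}, the conditions of Lemma~\ref{lem:rounds} hold. We have $Z=(n|\G|)^K$ if $p$ is unknown and $Z=|\G|^K$ if it is known, where $|\G|\le8H^3/\eps+1$. Each round uses $\tau(J+1)+1$ backups, and multiplying this by the number of rounds gives both bounds.
\end{proof}

\section{Discussion}\label{sec:disc}
Concentrability is normally used to bound how much an approximation error is amplified. Our results show that it also bounds the number of backups needed to solve the Bellman equation to high accuracy. The parameter $k$ takes the place of the number of features in \citet{BN19}, and the short time scale $\tau$ takes the place of their mixing time. No features are needed, because the search only reasons about $3k$ states at a time and the repair procedure deals with the rest.

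There are several limitations. First, a backup visits every state, whereas the relaxed method of \citeauthor{BN19} has iterations whose cost does not depend on $n$ after preprocessing. Second, we assume exact backups and make no claim about sampled transitions. Third, the running time is almost linear only for fixed $k$ and known $p$. Every game satisfies Assumption~\ref{ass:conc} with $k=n$, so an implementation polynomial in $k$ would have to solve general stochastic games in time polynomial in $n$ and $\log(H/\eps)$.

Our assumption is also incomparable with uniform mixing. The example after Proposition~\ref{prop:examples} has constant $k$ and mixes slowly. Conversely, suppose that the controller picks the next state with probability $0.9$ and the process restarts uniformly otherwise. This process mixes quickly, but it satisfies Assumption~\ref{ass:conc} with $\alpha<1/2$ only for $k\ge n$.

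Both of our lower bounds use two players, and both restrict the algorithm to backups. They do not settle the complexity of ordinary MDPs or of algorithms that inspect the transition table. We also leave open the boundary case $\alpha=1/2$, and whether the knowledge of $p$ can be removed from Theorem~\ref{thm:time}.

\appendix
\section{Omitted proofs}\label{app:proofs}

\subsection{The proof of Proposition~\ref{prop:examples}}\label{app:examples}
In each case we define $p$ and bound $\omega(A)$ for a set with $p(A)<1/k$.

(a) Let $p(x')$ be proportional to $\sup_{x,b}P(x'|x,b)$. Then $\omega\le Cp$, so $\omega(A)\le C/k\le1/4$.

(b) Let $F$ be the set of vectors in the subspace that are within distance $\delta$ of some occupancy measure. They have $\ell_1$-norm at most $3/2$. If $F=\{0\}$, any $p$ works. Otherwise, choose a basis $g_1,\dots,g_{N'}$ of the span of $F$ from the closure of $F$, maximizing the absolute value of the determinant. This is a barycentric spanner \citep{AK04}: by Cramer's rule, every $g\in F$ is a combination of the $g_i$ with coefficients in $[-1,1]$. Let $p$ be proportional to $\sum_i|g_i|$. Then $|g|\le\frac32Np$ for all $g\in F$, and so
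\[
\omega(A)\le\delta+\frac{3N}{2k}\le\delta+\frac{1-2\delta}4=\frac{1+2\delta}4.
\]

(c) Let $p$ be the average of $p_1,\dots,p_B$. The process leaves its initial block within $\tau$ steps with probability at most $1/8$. Hence $\omega(A)\le1/8+BC\,p(A)\le1/4$. \qed

\subsection{The proof of Corollary~\ref{cor:average}}\label{app:average}
Take $H=\taumix/\eps$ and compute an $\eps$-solution $v$ of the discounted problem. Let $\pi^*$ be the optimal policy in the statement, with gain $\rho^*$ and bias $h$, so that $r_{\pi^*}=\rho^*+h-P_{\pi^*}h$. Its discounted value is
\[
\rho^*H+h-(1-\gamma)\sum_{t\ge0}\gamma^tP_{\pi^*}^{t+1}h\ \ge\ \rho^*H-\taumix.
\]
Thus $v^*\ge\rho^*H-\taumix$. By the standard bound for greedy policies, the policy $\pi$ that is greedy for $v$ has discounted value $v^\pi\ge v^*-2\eps H$. Let $\Pi$ be the Ces\`aro limit of the powers of $P_\pi$. Since $\Pi P_\pi=\Pi$, the gain of $\pi$ is
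\[
\Pi r_\pi=\Pi v^\pi/H\ge\rho^*-\taumix/H-2\eps=\rho^*-3\eps.
\]
The number of backups follows from Theorem~\ref{thm:main}. \qed

\subsection{The proof of Theorem~\ref{thm:time}}\label{app:time}
We use three published algorithms.
\begin{itemize}
\item In any fixed dimension, the integer points of a rational polytope can be counted in polynomial time \citep{Bar94}.
\item In a network with $m$ arcs and integer data bounded by $B$, a minimum-cost flow can be found with high probability in time $m^{1+o(1)}\log^2B$ \citep{CKL22}.
\item Single-source shortest paths with integer lengths of absolute value at most $B$, and no negative cycle, can be found with high probability in time $m\polylog(m)\log B$ \citep{BNW22}.
\end{itemize}
Write $G=|\G|$ and $R=\lceil6K\log_2G\rceil$. We describe one attempt of at most $R$ rounds that stops with probability at least $1/2$. Repeating attempts independently proves the theorem, since every output passes the test in Step~2.

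\paragraph{Few tuples suffice.} Draw $M=128(n+2)$ tuples, each consisting of $K$ independent draws from $p$, and let $\nu$ be their empirical distribution. A fixed set of mass at least $1/k$ is missed by each tuple with probability below $1/16$. By Hoeffding's inequality, it is missed by more than $M/8$ tuples with probability at most $e^{-M/128}$. There are at most $2^n$ sets, so $\nu$ satisfies the condition of Lemma~\ref{lem:rounds} with probability at least $1-e^{-2}>3/4$. We start from the weights $\lambda(S,c)=\nu(S)$, which sum to $G^K$.

\paragraph{A sampled median suffices.} In each round, draw $M'=\lceil50(n\ln(4G)+\ln(4R))\rceil$ independent sketches from the normalized weights. We compute a median $q$ of this sample whose entries are multiples of $\zeta/2$ in $[0,\max\G]$. There are at most $(4G)^n$ pairs $(q,s)$ of this form. Apply Hoeffding's inequality to each pair. With probability at least $1-1/(4R)$, no pair refutes a fraction of the sample that exceeds its refuted fraction of the weight by more than $1/10$. By Lemma~\ref{lem:median} applied to the sample, every sign vector then refutes at least $2/5$ of the weight at the computed $q$. A union bound over the rounds and Lemma~\ref{lem:rounds} show that the attempt stops with probability at least $1/2$.

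\paragraph{Drawing sketches.} Measure values in units of $\zeta$, and fix one of the $M$ tuples $S$. Whether $(S,c)$ was refuted in a past round with query $q$ is determined by the signs of the affine functions
\[
c_j-q(S_j)\qquad\text{and}\qquad\bigl(c_j-q(S_j)\bigr)\pm\bigl(c_l-q(S_l)\bigr),\qquad1\le j,l\le K.
\]
Over all rounds, these functions define $O(RK^2)$ hyperplanes in $\real^K$. For fixed $K$, they have polynomially many sign patterns in $R$, and the weight is constant on each pattern. All offsets are half-integers, so the grid points with a given pattern are the integer points of a rational polytope. We list the nonempty patterns by adding the hyperplanes one at a time, and we count the points of each. To draw a sketch, first choose a tuple and a pattern in proportion to their total weight. Then choose a uniform point of that pattern by repeatedly halving a coordinate range and counting the points in each half. The cost is $n\polylog(nG)$ per round.

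\paragraph{Computing the median.} Still in units of $\zeta$, let $(S^i,c^i)$ be the sampled sketches. We must minimize $\sum_it_i$ subject to $t_i\ge|c^i_j-q(S^i_j)|$ for all $i,j$. Following \citet{HMNT93}, we duplicate the variables. Minimize $\frac12\sum_i(t_i^+-t_i^-)$ subject to, for all $i,j$ and with $x=S^i_j$,
\[
t_i^+-q^+(x)\ge-c^i_j,\qquad q^-(x)-t_i^-\ge-c^i_j,\qquad
t_i^+-q^-(x)\ge c^i_j,\qquad q^+(x)-t_i^-\ge c^i_j.
\]
A feasible $(q,t)$ gives the feasible point $q^\pm=\pm q$, $t^\pm=\pm t$ of the new program. Conversely, adding the first two constraints, and adding the last two, shows that $q=(q^+-q^-)/2$ and $t=(t^+-t^-)/2$ are feasible for the original program. Both maps preserve the objective.

The new program has only difference constraints. It is the dual of a minimum-cost flow problem with $4KM'$ arcs, which lead from the nodes $t_i^-$ through the nodes $q^\pm(x)$ to the nodes $t_i^+$. Each $t_i^-$ supplies one unit, each $t_i^+$ demands one unit, and the arc costs are integers of absolute value at most $G$. No arc can carry more than one unit, so we may give every arc capacity two. Compute an optimal flow, and then compute shortest-path distances in its residual graph from an added source joined to every node at zero cost. These distances provide an integer optimal solution of the program. Optimality can be checked by comparing the two objective values, so failed runs can be detected and repeated.

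The resulting $q$ is half-integral, and clipping it preserves this property. The expected cost is $n^{1+o(1)}\polylog G$ per round. The repair procedure adds $O(\tau J)$ backups and $O(n\tau J)$ operations per round. Since $R$ and $J$ are both $O(\log(H/\eps))$, the theorem follows. \qed

\subsection{The proof of Theorem~\ref{thm:lower}}\label{app:lower}
We embed a pointer-chasing problem, in the spirit of \citet{NW93}, into a game. Let $w=\lceil2\log_2L\rceil+2$. The states are the triples $(i,j,\sigma)$ with $1\le i\le L$, $1\le j\le w$ and $\sigma\in\{0,1\}$, and we call $i$ the layer. A game is specified by functions $f_1,\dots,f_{L-1}:\{0,1\}^w\to\{0,1\}^w$. In the first layer, the game ends with reward $(Tv)(1,j,\sigma)=1-\sigma$. In the other layers,
\[
(Tv)(i+1,j,\sigma)=\gamma\max\Bigl\{\max_l\min_{\sigma'}v(i,l,\sigma'),\ \max_{b:\,f_i(b)_j=\sigma}\ \min_lv(i,l,b_l)\Bigr\},
\]
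where a maximum over the empty set is ignored.

A trajectory visits each state at most once. For uniform $p$, a set with $p(A)<1/k$ has fewer than $2wL/k\le\tau/4$ states. Thus Assumption~\ref{ass:conc} holds with $\alpha=1/4$.

Let $b^1=0^w$ and $b^{i+1}=f_i(b^i)$. By induction on $i$, the value $v^*(i,j,\sigma)$ is $\gamma^{i-1}$ if $\sigma=b^i_j$, and zero otherwise. For a vector $v$, let $\widehat b^{\,i}(v)$ be the string whose $l$-th bit maximizes $v(i,l,\cdot)$, with ties broken toward zero. Since $\gamma^{L-1}\ge1-L/H\ge1/2$, every $\eps$-solution $v$ satisfies $\widehat b^{\,L}(v)=b^L$.

A backup reveals at most one value of each $f_i$. Indeed, suppose that $b$ differs from $\widehat b^{\,i}(v)$ in position $l$. Then $v(i,l,b_l)=\min_{\sigma'}v(i,l,\sigma')$, so the term for $b$ is dominated by the first term in the definition of $T$. Hence $Tv$ depends on $f_i$ only through $f_i(\widehat b^{\,i}(v))$.

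Draw all the values of all the $f_i$ independently and uniformly. Consider an algorithm that makes at most $L-2$ backups, fix its random seed, and treat its output as one more query. Let $t_i$ be the index of the first query $v$ with $\widehat b^{\,i}(v)=b^i$, with $t_i=\infty$ if there is none. For $i\ge2$, let $E_i$ be the event that $t_i$ is finite and $t_i\le t_{i-1}$.

Compare the actual run with the run in which the single value $f_{i-1}(b^{i-1})$ is replaced by $0^w$. The two runs make the same queries up to and including query $t_{i-1}$. The second run is independent of the uniform string $b^i$, and it makes at most $L-1$ queries. Therefore $\mathbb{P}[E_i]\le(L-1)2^{-w}$.

If $t_L$ is finite and no $E_i$ occurs, then $t_1<t_2<\dots<t_L$. This is impossible with at most $L-1$ queries. The algorithm thus succeeds with probability at most $L^22^{-w}\le1/4$. Averaging over the seed, there is a game on which its success probability is at most $1/4$. \qed

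\end{document}
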